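\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1} --- }
\newcommand{\pf}{\smallskip\noindent{\bf Proof} --- }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Capacity of the Thermal-Noise Bosonic Wiretap Channel with an
Entanglement-Breaking Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy capacity of the bosonic wiretap channel is known when its
environment is in the vacuum state. With thermal noise, a converse
requires an upper bound on the eavesdropper's entropy, which the
Entropy Photon-Number Inequality does not supply. This paper proves
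the missing bound for every degraded, phase-insensitive Gaussian
wiretap channel in which the eavesdropper's channel is entanglement
breaking: among all finite-energy inputs, on any number of modes,
coherent states minimize the receiver's entropy minus the
eavesdropper's. The privacy capacity of these channels follows in
closed form at every photon budget. The class contains the thermal
amplifier at every gain and temperature, and the beam splitter of
transmissivity $\eta>1/2$ whose environment has $N\ge(1-\eta)/\eta$
photons. In both cases the eavesdropper receives the second output
port, but not a purification of the environment. For
$0<N<(1-\eta)/\eta$, the beam splitter's capacity is determined to
within $0.053$ nats/use, but not exactly.
\end{abstract}

\section{Motivation and History}

Outside the optical band, a wiretapped link carries thermal light as
well as the signal. Classical theory accounts for this noise exactly.
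If the intended receiver and the eavesdropper see a complex signal of
power $\bar N$ in Gaussian noises of variances $\sigma_B\le\sigma_E$,
then the secrecy capacity, in nats/use, is \cite{lh}
\begin{equation}
C_{\rm classical}=\ln(1+\bar N/\sigma_B)-\ln(1+\bar N/\sigma_E).
\label{classical}
\end{equation}
Guha, Shapiro, and Erkmen \cite{gse} posed the quantum problem for a
beam splitter of transmissivity $\eta>1/2$, with vacuum in its unused
input port and an eavesdropper at its second output port. They obtained
the capacity
\begin{equation}
C_{\rm noiseless}=g(\eta\bar N)-g((1-\eta)\bar N),
\label{noiseless}
\end{equation}
where $g(x)=(x+1)\ln(x+1)-x\ln x$. Their proof assumed the second of
two minimum output entropy conjectures, both of which they derived from
a conjectured Entropy Photon-Number Inequality (EPnI).

That program has since been carried out. Wilde and Qi \cite{wq} proved
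(\ref{noiseless}) without any conjecture. The first conjecture was
proved in \cite{ghg}, and the second, for one mode, in \cite{dtg}. A
proof of the EPnI for finite-energy states appeared in 2026
\cite{epni}. Sharp lower bounds on output entropy under second-moment
constraints are now available too \cite{alg,ga}.

These results do not settle the wiretap problem when the unused port
is thermal. The obstacle is one of direction. The EPnI bounds the
eavesdropper's entropy from \emph{below}, and so limits what the
average transmitted state can achieve. One must also rule out
nonclassical codewords that confuse the eavesdropper more than they
confuse the receiver, and this calls for a bound from \emph{above}.
In the noiseless channel the issue never arises, because a pure input
gives the two parties equal entropies. With noise it is real:
Sec.~\ref{sec:ineq} exhibits a degraded Gaussian wiretap channel for
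which squeezed light does better than a coherent state in this respect.

In this paper we prove that coherent states are the best codewords for
a degraded, phase-insensitive Gaussian wiretap channel whenever the
eavesdropper's channel is entanglement breaking. The resulting capacity
is an average of (\ref{classical}) over an interval of noise variances.
For the beam splitter, the condition is $N\ge(1-\eta)/\eta$, where $N$
is the environment's mean photon number. It therefore holds for every
$\eta>1/2$ once $N\ge1$, which at 300\,K means all frequencies up to
4.3\,THz. For the amplifier it always holds. The receiver's channel
need not be entanglement breaking, and the eavesdropper may store and
jointly measure everything she receives.

Earlier work on related models includes the noiseless multimode and
broadcast problems \cite{wscw,pfb}, and key distillation against an
eavesdropper who collects only part of the environment \cite{pan}. We
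know of no earlier converse for our channels at $N>0$ that matches the
coherent-state rate. Giving the eavesdropper a purification of the
thermal light leads to a different problem \cite{swat}, which we do
not address.

\section{Quantum Wiretap Channel}
\label{sec:wiretap}

A quantum wiretap channel takes Alice's input to a joint state of Bob
and Eve. Only its marginals, $\Phi_B$ and $\Phi_E$, enter the problem,
and we use the same symbols for their tensor powers. A code of length
$n$ and rate $R$ assigns an input state $\rho_m$ to each of
$\lceil e^{nR}\rceil$ equally likely messages. These states may be mixed,
and may be entangled across channel uses. Their average $\bar\rho$ must
have at most $n\bar N$ photons on average. A rate is achievable if, as
$n\to\infty$,
\begin{enumerate}
\item Bob's probability of decoding error tends to zero, and
\item Eve's Holevo information about the message tends to zero.
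\end{enumerate}
The privacy capacity $C_p$ is the supremum of the achievable rates.

With $S(\omega)=-\Tr\,\omega\ln\omega$, define the entropy difference
\begin{equation}
\Delta(\rho)=S(\Phi_B(\rho))-S(\Phi_E(\rho)).
\end{equation}
Bob's Holevo information exceeds Eve's by $\Delta(\bar\rho)$ minus the
average of the $\Delta(\rho_m)$. Fano's inequality and the Holevo bound
therefore give, for an achievable rate,
\begin{equation}
nR\le\Delta(\bar\rho)-\min_m\Delta(\rho_m)+o(n).
\label{converse}
\end{equation}

In the other direction, a finite ensemble of inputs achieves the
difference of Bob's and Eve's Holevo informations \cite{devetak,cwy}.
The codewords may be taken to be typical sequences, so they respect the
photon budget if the ensemble has fewer than $\bar N$ photons on
average.\footnote{The cited theorem concerns finite-dimensional
outputs, but a finite ensemble can be reduced to that case. Let Bob
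truncate his photon number. Write each of Eve's states as
$(1-\epsilon_x)\tilde\omega_x+\epsilon_x\omega_x'$, where
$\tilde\omega_x$ has finite rank. Give her $\tilde\omega_x$ with
probability $1-\epsilon_x$, and the letter $x$ itself otherwise. She
can simulate her true output from this. Both Holevo informations
converge to their true values as the truncations are removed, because
the alphabet is finite.} We shall also use the fact that entropy is
trace-norm continuous on any set of states of finitely many modes with
bounded mean photon number \cite{winter}.

\section{Thermal-Noise Bosonic Wiretap Channel}
\label{sec:model}

Let $a$ be Alice's annihilation operator. We call a wiretap mode
\emph{phase insensitive} if each receiver's annihilation operator is
proportional either to
\begin{equation}
A=a+z
\end{equation}
or to $A^\dagger$. Here $z$ is linear in the field operators of an
environment, which is independent of the input and is in a zero-mean
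Gaussian state with $\langle z^2\rangle=0$. A receiver's channel is then
specified by two nonnegative numbers,
\begin{equation}
p=\langle z^\dagger z\rangle,\qquad q=\langle zz^\dagger\rangle ,
\end{equation}
with $[A,A^\dagger]=q+1-p\ne0$. Put
\begin{equation}
\tau=|q+1-p|^{-1},\qquad \nu=\tau\min\{p,q+1\}.
\end{equation}
The received mode is $\sqrt\tau A$ if $p<q+1$, and $\sqrt\tau A^\dagger$
if $p>q+1$. An input with $x$ photons on average produces an output
with $\tau x+\nu$. Thermal inputs produce thermal outputs, and coherent
states produce displaced thermal states of entropy $g(\nu)$. We also
define
\begin{equation}
\sigma(s)=(1-s)p+s(q+1),\qquad 0\le s\le1 .
\end{equation}
Subscripts $B$ and $E$ will indicate the receiver.

Three conditions will matter. We say that the mode is \emph{degraded} if
\begin{equation}
p_B\le p_E\quad\mbox{and}\quad q_B\le q_E .
\label{deg}
\end{equation}
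Bob can then reproduce Eve's channel by adding independent noise to
$A_B$. Next, Eve's channel is entanglement breaking exactly when
\cite{holevoEB}
\begin{equation}
p_E\ge1 .
\label{eb}
\end{equation}
The third condition is automatic. Bob and Eve hold different modes, so
$[A_B,A_E^\dagger]=0$, which says that
$1=\langle z_E^\dagger z_B\rangle-\langle z_Bz_E^\dagger\rangle$. The
Cauchy--Schwarz inequality then gives the no-cloning constraint
\begin{equation}
\sqrt{p_Bp_E}+\sqrt{q_Bq_E}\ge1 .
\label{noclone}
\end{equation}

\stmt{Theorem 1}A phase-insensitive Gaussian wiretap mode that
satisfies (\ref{deg}) and (\ref{eb}) has privacy capacity $C(\bar N)$,
where
\begin{align}
C(x)&=g(\tau_Bx+\nu_B)-g(\nu_B)\nonumber\\
&\qquad-g(\tau_Ex+\nu_E)+g(\nu_E)\label{cap}\\
&=\int_0^1\ln\frac{1+x/\sigma_B(s)}{1+x/\sigma_E(s)}\,ds .\label{capint}
\end{align}
For finitely many parallel modes, each satisfying (\ref{deg}) and
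(\ref{eb}), the capacity is the maximum of $\sum_lC_l(x_l)$ over
$x_l\ge0$ with $\sum_lx_l\le\bar N$. Coherent-state encoding achieves
these capacities.

\pf The two expressions agree because $g(y)=1+\int_0^1\ln(y+s)\,ds$.
By (\ref{deg}) we have $\sigma_B\le\sigma_E$, so (\ref{capint}) shows
that $C$ is nondecreasing and concave.

An isotropic Gaussian ensemble of coherent states with mean photon
number $x$ has Holevo-information difference $C(x)$. Finite ensembles
approximate this value, by continuity of entropy. That proves
achievability.

For the converse, let $T$ be the product of thermal states that has the
same mean photon number as $\bar\rho$ in each mode of each use. For
either receiver, $\Phi(T)$ is a product of thermal states with the same
mean photon numbers as $\Phi(\bar\rho)$. The relative entropy of
$\Phi(\bar\rho)$ with respect to $\Phi(T)$ is therefore
$S(\Phi(T))-S(\Phi(\bar\rho))$. The degrading channel cannot increase
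it, so
\begin{equation}
\Delta(\bar\rho)\le\Delta(T).
\label{avg}
\end{equation}
This step is the argument of \cite{wq}. The new ingredient is
Theorem~2 (see Sec.~\ref{sec:ineq}), which gives
$\Delta(\rho_m)\ge\Delta(\vac)$ for every $m$, where $\vac$ is the vacuum
state. Thus (\ref{converse}) becomes $nR\le\Delta(T)-\Delta(\vac)+o(n)$.
The difference on the right is the sum of the functions $C_l$ over all
modes and uses, evaluated at the corresponding photon numbers. Their
concavity and monotonicity finish the proof. \done

The two basic examples have a single environment mode $f$, in a thermal
state with $N$ photons. Bob receives $b$ and Eve receives $e$. The
\emph{beam splitter}, with $1/2<\eta<1$, is
\begin{equation}
b=\sqrt\eta\,a+\sqrt{1-\eta}\,f,\quad e=\sqrt{1-\eta}\,a-\sqrt\eta\,f .
\label{bs}
\end{equation}
With $\kappa=(1-\eta)/\eta$, its parameters are
\[
(p_B,q_B)=\kappa(N,N+1),\quad (p_E,q_E)=\kappa^{-1}(N,N+1).
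\]
The \emph{amplifier}, with gain $G>1$, is
\begin{equation}
b=\sqrt G\,a+\sqrt{G-1}\,f^\dagger,\quad
e=\sqrt{G-1}\,a^\dagger+\sqrt G\,f .
\label{amp}
\end{equation}
With $\mu=(G-1)/G$, its parameters are
\[
(p_B,q_B)=\mu(N+1,N),\quad (p_E,q_E)=\mu^{-1}(N+1,N).
\]
Both channels are degraded, as is known from the study of weak
degradability \cite{cg}. Checking (\ref{eb}) yields the following.

\stmt{Corollary}If $N\ge(1-\eta)/\eta$, the beam splitter (\ref{bs}) has
privacy capacity
\begin{align}
C_{\rm bs}&=g(\eta\bar N+(1-\eta)N)-g((1-\eta)N)\nonumber\\
&\qquad-g((1-\eta)\bar N+\eta N)+g(\eta N).
\label{cbs}
\end{align}
For every $N\ge0$, the amplifier (\ref{amp}) has privacy capacity
\begin{align}
C_{\rm amp}&=g(G\bar N+(G-1)(N+1))\nonumber\\
&\qquad-g((G-1)(N+1))\nonumber\\
&\qquad-g((G-1)(\bar N+1)+GN)\nonumber\\
&\qquad+g(G-1+GN).
\end{align}

\medskip
As $\bar N\to\infty$, (\ref{cbs}) tends to
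$\ln(1/\kappa)+g(\eta N)-g((1-\eta)N)$. For large $N$ this approaches
twice the noiseless limit $\ln(1/\kappa)$. When $\eta\le1/2$, Eve can
simulate Bob and the capacity is zero.

\section{The Entropy-Difference Inequality}
\label{sec:ineq}

\subsection{The Classical Inequality}

Let ${\bf Z}_B$ and ${\bf Z}_E$ be Gaussian noises independent of a
random vector ${\bf X}$, with ${\bf Z}_E$ having the larger covariance.
The differential entropies satisfy
\begin{equation}
h({\bf X}+{\bf Z}_B)-h({\bf Z}_B)\ge h({\bf X}+{\bf Z}_E)-h({\bf Z}_E).
\label{cineq}
\end{equation}
Each side is the information that an output carries about ${\bf X}$, so
(\ref{cineq}) is an instance of data processing. The same reasoning
works for mixtures of coherent states. It does not work for
nonclassical light, because a pure state can raise the output entropy
while carrying no information at all.

\subsection{The Bosonic Inequality}

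\stmt{Theorem 2}Let $\Phi_B$ and $\Phi_E$ each be a tensor product of
$n$ phase-insensitive Gaussian channels, whose parameters may vary from
mode to mode. Suppose that (\ref{deg}), (\ref{eb}), and (\ref{noclone})
hold in every mode. Then every $n$-mode state $\rho$ with finite mean
photon number satisfies
\begin{equation}
\Delta(\rho)\ge\Delta(\vac)=\sum_{l=1}^n[g(\nu_{B,l})-g(\nu_{E,l})].
\label{main}
\end{equation}
Coherent states attain equality.

\medskip
Letting $\tau_E\to0$ with $\nu_E$ fixed recovers the minimum output
entropy theorem of \cite{ghg}, i.e., the first conjecture of \cite{gse}.
Our proof uses neither that theorem nor the EPnI.

Unlike (\ref{cineq}), the bosonic inequality does not follow from
degradedness alone. A squeezed vacuum with $x$ photons has output
entropy $g(\nu')$, where
\[
(\nu'+\tfrac12)^2=(\nu+\tfrac12)^2+\tau^2(p+q)x .
\]
If we ignore (\ref{noclone}) and take $\Phi_B$ to be the identity, this
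already contradicts (\ref{main}).

Condition (\ref{eb}) cannot simply be dropped either. Give Bob one
output of the optimal Gaussian cloner \cite{cir}, so that
$(p_B,q_B)=(\frac12,\frac12)$. Give Eve the other output after a
pure-loss channel of transmissivity $2/3$, so that
$(p_E,q_E)=(\frac12,1)$. This is a degraded wiretap channel, yet the
squeezed vacuum has
\[
\Delta(\rho)-\Delta(\vac)=(\tfrac12\ln3-\tfrac25\ln4)\,x+O(x^2),
\]
which is negative for small $x>0$.

\section{Proof of the Entropy-Difference Inequality}
\label{sec:proof}

We will show that $\Delta$ does not increase, on average, when a little
light is tapped from the input and heterodyned. Repeating this
measurement would drive any input to the vacuum. The rate of change of
each output entropy turns out to be an integral of Fisher informations.
Degradedness compares Bob's Fisher information with Eve's in one
direction, and no-cloning compares them in the other.

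Several of the tools are borrowed. Deforming a state by a continuous
measurement is the idea of Eldan's stochastic localization
\cite{eldan}. The Fisher informations belong to Petz's family of
monotone metrics \cite{petz}, and their use in bosonic entropy
inequalities goes back to K\"onig and Smith \cite{ks}. Testing
optimality conditions at an extremizer is also an established
technique in this subject; see, e.g., \cite{dtgatt}.

Let $\hat N$ denote total photon number, and let $\cH_K$ be the
finite-dimensional input subspace on which $\hat N\le K$. By continuity
of entropy, it suffices to treat states $\rho$ that have full rank on
some $\cH_K$. We may also assume that every $p_B$ is positive, because
adding a small constant to $p_B$ and $p_E$ preserves all three
hypotheses. Both assumptions are in force throughout this section.

\subsection{Fisher Informations}

Consider either receiver, with channel $\Phi$ and parameter vectors
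$\bp$ and $\bq$. The output $\omega=\Phi(\rho)$ has finite photon-number
moments of all orders. Since $\rho$ dominates a multiple of the vacuum,
$\omega$ dominates a multiple of a full-rank thermal state. Operator
monotonicity of the logarithm then gives
\begin{equation}
0\le-\ln\omega\le c\,(1+\hat N)
\label{logbound}
\end{equation}
for some constant $c$.

Fix one mode and relabel it as the first. Write $a$, $A$, $p$, $q$, and
$\sigma$ for its quantities, and put $\bar n=\Tr\,\rho a^\dagger a$ and
$\gamma=1/(q+1-p)$. Let $\lambda_j>0$ be the eigenvalues of $\omega$,
and let $A_{jk}$ be the matrix of $A$ in its eigenbasis. For $0<s<1$ we
always write $t=1-s$, and we set $m_{jk}=s\lambda_j+t\lambda_k$. The
moments $\langle A^\dagger A\rangle=\bar n+p$ and
$\langle AA^\dagger\rangle=\bar n+q+1$ give
\begin{align}
\sum_{j,k}|A_{jk}|^2m_{jk}&=\bar n+\sigma(s),\label{mom1}\\
\gamma\sum_{j,k}|A_{jk}|^2(\lambda_j-\lambda_k)&=1 .\label{mom2}
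\end{align}
Define the Fisher information
\begin{equation}
F(s)=\gamma^2\sum_{j,k}|A_{jk}|^2\frac{(\lambda_j-\lambda_k)^2}{m_{jk}} .
\end{equation}
It is positive by (\ref{mom2}), and finite because the fraction is at
most $\lambda_j/s+\lambda_k/t$. We split its reciprocal into a part $u$
that depends on the channel alone and a remainder $v$:
\begin{equation}
u(s)=\frac ts\,p+q,\qquad \frac1{F(s)}=s\,[u(s)+v(s)] .
\label{uv}
\end{equation}
Note that $\sigma=s(u+1)$.

We next express $v$ in terms of the input state. Let
$D(\xi)=\exp\sum_l(\xi_la_l^\dagger-\bar\xi_la_l)$, and call a finite
linear combination of these displacement operators a \emph{test
operator}. On test operators define the commuting maps
$\partial_lX=[X,a_l^\dagger]$ and $\bar\partial_lX=[a_l,X]$. They
multiply $D(\xi)$ by $-\bar\xi_l$ and by $\xi_l$, respectively. For
multi-indices $I,J$, write $X^{IJ}=\partial^I\bar\partial^JX$, and let
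$\ell(X)=\Tr\,\rho\,\partial_1X$. For real vectors $\alpha,\beta$, define
the sesquilinear forms
\begin{align}
P_{\alpha,\beta}[X,Y]&=\sum_{I,J}\frac{\alpha^I\beta^J}{I!\,J!}
\Tr\,\rho\,(X^{IJ})^\dagger Y^{IJ}\nonumber\\
&\qquad-\alpha_1\overline{\ell(X)}\ell(Y),\\
R_{\alpha,\beta}[X,Y]&=\sum_{I,J}\frac{\alpha^I\beta^J}{I!\,J!}
\Tr\,\rho\,Y^{IJ}(X^{IJ})^\dagger\nonumber\\
&\qquad-\alpha_1\overline{\ell(X)}\ell(Y).
\end{align}
We abbreviate $P_{\alpha,\beta}[X,X]$ to $P_{\alpha,\beta}[X]$, and
likewise for $R$. These forms have two properties.

First, \emph{every coefficient in their power series in $(\alpha,\beta)$
is a positive semidefinite form}. The subtracted term changes only the
coefficient of $\alpha_1$, which it turns from a second moment into a
covariance.

Second, for $X=D(\xi)$ and $Y=D(\zeta)$ the two series sum to
$\Tr\,\rho X^\dagger Y$ and $\Tr\,\rho YX^\dagger$, respectively, times
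\begin{equation}
\exp\sum_l(\alpha_l\xi_l\bar\zeta_l+\beta_l\bar\xi_l\zeta_l).
\label{expfactor}
\end{equation}
The Weyl relation says that
$YX^\dagger=X^\dagger Y\exp\sum_l(\xi_l\bar\zeta_l-\bar\xi_l\zeta_l)$.
Hence, for all test operators,
\begin{equation}
R_{\alpha-\bone,\beta+\bone}[X,Y]
=P_{\alpha,\beta}[X,Y]+\overline{\ell(X)}\ell(Y),
\label{weyl}
\end{equation}
where $\bone=(1,\ldots,1)$.

\stmt{Lemma 1}For $0<s<1$,
\begin{equation}
v(s)=\inf_{\ell(X)=1}\Big\{\frac ts\,P_{\bp,\bq}[X]+R_{\bq,\bp}[X]\Big\}.
\label{var}
\end{equation}

\pf Realize the channel as
$A_l=a_l+\sqrt{p_l}\,w_l^\dagger+\sqrt{q_l}\,w_l'$, with the modes $w_l$
and $w_l'$ in their vacuum states. Let
\[
W(\xi)=\exp\sum_l\big[\xi_lA_l^\dagger-\bar\xi_lA_l
+\tfrac12(p_l+q_l)|\xi_l|^2\big].
\]
For a test operator $X$, let $\tilde X$ be the output operator obtained
by replacing each $D(\xi)$ with $W(\xi)$.

The operator $W(\xi)$ acts as $D(\xi)$ on the input, and takes the
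ancillary vacuum to
$\exp\sum_l(-\sqrt{p_l}\,\bar\xi_lw_l^\dagger
+\sqrt{q_l}\,\xi_lw_l'^\dagger)|0\rangle$. The inner products of these
vectors are (\ref{expfactor}) with $(\alpha,\beta)=(\bp,\bq)$. Using
also $W(\xi)^\dagger=W(-\xi)$, we obtain
\begin{align*}
\Tr\,\omega\tilde X^\dagger\tilde X&=P_{\bp,\bq}[X]+p\,|\ell(X)|^2,\\
\Tr\,\omega\tilde X\tilde X^\dagger&=R_{\bq,\bp}[X]+q\,|\ell(X)|^2 .
\end{align*}
Multiplying these by $t$ and $s$ and adding gives
\begin{equation}
\sum_{j,k}m_{jk}|\tilde X_{jk}|^2
=tP_{\bp,\bq}[X]+sR_{\bq,\bp}[X]+su|\ell(X)|^2 .
\label{norm}
\end{equation}
Moreover, $\Tr\,\omega W(\xi)=\Tr\,\rho D(\xi)$ and
$\gamma[W(\xi),A^\dagger]=-\bar\xi_1W(\xi)$. Thus
\[
\ell(X)=\gamma\,\Tr\,\omega[\tilde X,A^\dagger]
=\gamma\sum_{j,k}\tilde X_{jk}\overline{A_{jk}}(\lambda_j-\lambda_k).
\]
This functional has squared norm $F(s)$ on the Hilbert space of
matrices whose squared norm is the left side of (\ref{norm}). The
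operators $\tilde X$ form an irreducible $*$-algebra on the output
space. By Kaplansky's density theorem they are strong-$*$ dense in the
bounded operators, and hence dense in that Hilbert space. The infimum
of (\ref{norm}) subject to $\ell(X)=1$ is therefore $1/F(s)$, which is
the claim. \done

\subsection{Comparing Bob with Eve}

\stmt{Lemma 2}The function $v$ is nonnegative and nonincreasing in $s$.
Furthermore:
\begin{enumerate}
\item[(a)] if (\ref{deg}) holds in every mode, then
$u_B(s)\le u_E(s)$ and $v_B(s)\le v_E(s)$;
\item[(b)] if (\ref{eb}) holds in every mode, then
$u_E(s)\ge t/s$ and $v_E(s)\ge1$;
\item[(c)] if (\ref{noclone}) holds in every mode, then
$u_B(s)u_E(t)\ge1$ and $v_B(s)v_E(t)\ge1$.
\end{enumerate}

\pf The opening statement and part (a) follow from (\ref{uv}),
(\ref{var}), and the positivity of the series coefficients.

In (b), the claim about $u_E$ is immediate. If $\ell(X)=1$, then
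positivity and (\ref{weyl}) give
\[
R_{\bq_E,\bp_E}[X]\ge R_{\bzero,\bone}[X]=P_{\bone,\bzero}[X]+1\ge1 ,
\]
so $v_E\ge1$.

In (c), the Cauchy--Schwarz inequality gives
\[
\Big(\frac tsp_B+q_B\Big)\Big(\frac stp_E+q_E\Big)
\ge(\sqrt{p_Bp_E}+\sqrt{q_Bq_E})^2\ge1 .
\]
For the claim about $v$, choose
$\alpha_l=\min\{1,\sqrt{p_{B,l}p_{E,l}}\}$. By (\ref{noclone}),
\begin{equation}
|\alpha_l|\le\sqrt{p_{B,l}p_{E,l}},\qquad
|\alpha_l-1|\le\sqrt{q_{B,l}q_{E,l}} .
\label{alpha}
\end{equation}
Take any $X,Y$ with $\ell(X)=\ell(Y)=1$, and abbreviate
\begin{align*}
P_B&=P_{\bp_B,\bq_B}[X],& R_B&=R_{\bq_B,\bp_B}[X],\\
P_E&=P_{\bp_E,\bq_E}[Y],& R_E&=R_{\bq_E,\bp_E}[Y].
\end{align*}
Use (\ref{weyl}) with $\beta=\alpha-\bone$. Then apply the
Cauchy--Schwarz inequality, first to each coefficient form and then,
using (\ref{alpha}), to the two series. The result is
\begin{align*}
1&=R_{\alpha-\bone,\alpha}[X,Y]-P_{\alpha,\alpha-\bone}[X,Y]\\
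&\le\sqrt{R_BR_E}+\sqrt{P_BP_E}\\
&\le\Big(\frac tsP_B+R_B\Big)^{1/2}\Big(\frac stP_E+R_E\Big)^{1/2}.
\end{align*}
Taking infima over $X$ and $Y$ proves (c). \done

Part (a) is a Stam-type inequality. Part (c) is an uncertainty
relation: if Bob's output is unusually sensitive to displacements, then
Eve's is correspondingly insensitive. The quantity that we need to
compare is
\begin{equation}
\Gamma(s)=[\sigma(s)-1][1-\sigma(s)F(s)].
\end{equation}

\stmt{Lemma 3}Under the hypotheses of Theorem 2, either
$\Gamma_B(s)\le\Gamma_E(s)$ for all $s\in(0,1)$, or
$\Gamma_B(s)\le\Gamma_E(1-s)$ for all $s\in(0,1)$.

\pf By (\ref{uv}), $\Gamma(s)=H_s(u(s),v(s))$, where
\[
H_s(u,v)=\frac{(su-t)(v-1)}{u+v}.
\]
On the region $u\ge t/s$, $v\ge1$, this function is nonnegative. It is
also nondecreasing in each argument there, because its partial
derivatives are $(v-1)(sv+t)$ and $(su-t)(u+1)$, each divided by
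$(u+v)^2$. Direct substitution shows that
\begin{equation}
H_s(u,v)=H_t(1/u,1/v).
\label{sym}
\end{equation}

By Lemma 2(b), $\Gamma_E\ge0$ everywhere. We therefore need only
consider those $s$ for which $\Gamma_B(s)>0$. They are of two kinds.

\emph{First kind: $su_B(s)>t$ and $v_B(s)>1$.} Lemma 2(a) and
monotonicity give $\Gamma_B(s)\le\Gamma_E(s)$.

\emph{Second kind: $su_B(s)<t$ and $v_B(s)<1$.} Lemma 2(c) shows that
$v_B(s)>0$, and that
\[
u_E(t)\ge1/u_B(s)>s/t,\qquad v_E(t)\ge1/v_B(s)>1 .
\]
Then (\ref{sym}) and monotonicity give $\Gamma_B(s)\le\Gamma_E(t)$.

It remains to show that the two kinds cannot both occur. Suppose that
$s_1$ is of the first kind and $s_2$ of the second. Since $v_B$ is
nonincreasing, $s_1<s_2$. The function $su_B(s)-t=\sigma_B(s)-1$ is
affine. It is positive at $s_1$ and equals $q_B\ge0$ at $s=1$, so it
cannot be negative at $s_2$. This is a contradiction. \done

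\subsection{Entropy under a Weak Measurement}

Write $\cD[L]\omega=L\omega L^\dagger-\frac12(L^\dagger L\omega+\omega
L^\dagger L)$, and introduce the Kubo--Mori norm
\[
\|Y\|_\omega^2=\sum_{j,k}|Y_{jk}|^2\int_0^1\frac{ds}{m_{jk}} .
\]

\stmt{Lemma 4}The function $F$ is integrable on $(0,1)$. For real
numbers $x$ and $y$,
\begin{multline}
-\gamma^2\,\Tr\big[(x\cD[A^\dagger]\omega+y\cD[A]\omega)\ln\omega\big]\\
=\int_0^1(tx+sy)F\,ds-\gamma(y-x).
\label{debruijn}
\end{multline}
Furthermore,
\begin{equation}
-\Tr\big[\Phi(\cD[a]\rho)\ln\omega\big]-\|\Phi(a\rho)\|_\omega^2
=\int_0^1\Gamma\,ds-\bar n .
\label{generator}
\end{equation}

\pf The sum of
$|A_{jk}|^2(\lambda_j+\lambda_k)(|\ln\lambda_j|+|\ln\lambda_k|)$ is
finite, by (\ref{logbound}) and the finiteness of the moments of
$\omega$. We also have
\begin{equation}
\ln\lambda_j-\ln\lambda_k=(\lambda_j-\lambda_k)\int_0^1\frac{ds}{m_{jk}} .
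\label{logid}
\end{equation}
Hence $F$ is integrable, and the rearrangements below are justified.
The left side of (\ref{debruijn}) equals
\[
\gamma^2\sum_{j,k}|A_{jk}|^2(y\lambda_k-x\lambda_j)
(\ln\lambda_k-\ln\lambda_j).
\]
Substitute (\ref{logid}) and the identity
\begin{equation}
y\lambda_k-x\lambda_j=(y-x)m_{jk}-(tx+sy)(\lambda_j-\lambda_k).
\label{split}
\end{equation}
Then (\ref{mom2}) gives (\ref{debruijn}).

For (\ref{generator}) we need two intertwining relations:
\begin{align}
\Phi(a\rho)&=\gamma[(q+1)A\omega-p\,\omega A],\label{int1}\\
\Phi(\cD[a]\rho)&=\gamma^2\big(p\,\cD[A^\dagger]+(q+1)\cD[A]\big)\omega .
\label{int2}
\end{align}
It is enough to test them against $W=W(\xi)$. In the realization used
for Lemma 1,
\begin{align*}
\langle WA\rangle&=\langle Wa\rangle+p\,\xi_1\langle W\rangle,\\
\langle AW\rangle&=\langle Wa\rangle+(q+1)\xi_1\langle W\rangle .
\end{align*}
Eliminating $\langle W\rangle$ proves (\ref{int1}). The left side of
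(\ref{int2}), tested against $W$, gives
$\frac12(\bar\xi_1\langle Wa\rangle-\xi_1\langle a^\dagger W\rangle)$. The
right side gives
\begin{multline*}
\tfrac12\gamma\,\bar\xi_1[(q+1)\langle WA\rangle-p\langle AW\rangle]\\
-\tfrac12\gamma\,\xi_1[(q+1)\langle A^\dagger W\rangle
-p\langle WA^\dagger\rangle].
\end{multline*}
These agree, by (\ref{int1}) and its adjoint.

Now take $(x,y)=(p,q+1)$. By (\ref{int2}) and (\ref{debruijn}), the
first term of (\ref{generator}) is $\int_0^1(\sigma F-1)\,ds$. By
(\ref{int1}) and (\ref{split}),
\[
\Phi(a\rho)_{jk}=A_{jk}[m_{jk}-\gamma\sigma(\lambda_j-\lambda_k)].
\]
Expanding the square and using (\ref{mom1}) and (\ref{mom2}), we get
\[
\|\Phi(a\rho)\|_\omega^2=\int_0^1(\bar n-\sigma+\sigma^2F)\,ds .
\]
Subtracting proves (\ref{generator}). \done

We will apply $S(\omega)=-\Tr\,\omega\ln\omega$ to unnormalized positive
operators as well. If $-\epsilon\omega\le Y\le\epsilon\omega$ with
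$\epsilon\le1/2$, then
\begin{equation}
\big|S(\omega+Y)-S(\omega)+\Tr\,Y(\ln\omega+1)
+\tfrac12\|Y\|_\omega^2\big|\le\epsilon^3 .
\label{taylor}
\end{equation}
To see this in finite dimensions, recall that the second derivative of
$S(\omega+rY)$ with respect to $r$ is $-\|Y\|^2_{\omega+rY}$. The squared
norm is order reversing and homogeneous of degree $-1$ in its base
point. For $0\le r\le1$ it therefore lies between
$\|Y\|_\omega^2/(1+\epsilon)$ and $\|Y\|_\omega^2/(1-\epsilon)$. Also,
$\|Y\|_\omega^2\le\Tr\,Y\omega^{-1}Y\le\epsilon^2$. Taylor's theorem now
gives (\ref{taylor}). In infinite dimensions, compress $\omega$ and $Y$
to the span of the first $k$ eigenvectors of $\omega$, and let
$k\to\infty$. Every term converges, because $S(\omega)<\infty$ and the
$j$th eigenvalue of each compression of $\omega+Y$ is at most
$(1+\epsilon)\lambda_j$, with eigenvalues listed in decreasing order.

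\subsection{Completion of the Proof}

Let $d=\dim\cH_K$, and fix $\delta,\epsilon>0$. On the full-rank states
of $\cH_K$, consider
\[
V(\rho)=\Delta(\rho)+\delta\,\Tr\,\rho\hat N-\epsilon\ln\det\rho .
\]
The first two terms are continuous on the compact set of all states of
$\cH_K$. The last is nonnegative and diverges at the boundary. Thus $V$
has a full-rank minimizer, which we call $\rho$.

Fix a mode as before. For small $r>0$ and
$\phi\in\{\pm1,\pm{\rm i}\}$, let
\[
L_\phi=1+r\phi\,a-\tfrac12r^2a^\dagger a,\qquad
\rho_\phi=L_\phi\rho L_\phi^\dagger .
\]
Each $L_\phi$ is an invertible operator on $\cH_K$, and
\begin{align*}
\rho_\phi&=\rho+r(\phi\,a\rho+\bar\phi\,\rho a^\dagger)
+r^2\cD[a]\rho+O(r^3),\\
\pi_\phi&:=\Tr\,\rho_\phi=1+2r\,{\rm Re}(\phi\langle a\rangle)+O(r^3).
\end{align*}
Let $\mathbb{E}$ denote the uniform average over $\phi$. Minimality
implies that
\begin{equation}
\mathbb{E}\,\pi_\phi[V(\rho_\phi/\pi_\phi)-V(\rho)]\ge0 .
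\label{minimal}
\end{equation}
We expand the three terms of $V$ in turn, noting that
$\mathbb{E}\,\pi_\phi=1+O(r^3)$.

\emph{The entropy difference.} Both channels preserve trace, so
$\pi_\phi\Delta(\rho_\phi/\pi_\phi)=\Delta(\rho_\phi)$. Because $\rho$ has
full rank, $\rho_\phi-\rho$ lies between $\pm O(r)\rho$. Thus
(\ref{taylor}) applies to $Y=\Phi(\rho_\phi-\rho)$. Using
$\mathbb{E}\,\phi=\mathbb{E}\,\phi^2=0$ and (\ref{generator}), we find
\[
\mathbb{E}\,S(\Phi(\rho_\phi))
=S(\omega)+r^2\Big(\int_0^1\Gamma\,ds-\bar n\Big)+O(r^3).
\]
The $\bar n$ terms cancel between Bob and Eve. By Lemma 3, the
contribution of $\Delta$ to (\ref{minimal}) is at most $O(r^3)$.

\emph{The energy.} Since $\Tr\,\hat N\cD[a]\rho=-\bar n$, this term
contributes $-\delta\bar nr^2+O(r^3)$.

\emph{The determinant.} This term contributes
\[
\epsilon\,\mathbb{E}\,\pi_\phi\big[d\ln\pi_\phi-2\ln|\det L_\phi|\big].
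\]
Here $\mathbb{E}\,\pi_\phi\ln\pi_\phi=r^2|\langle a\rangle|^2+O(r^3)$, and
$|\langle a\rangle|^2\le K$. The operator $L_\phi$ is triangular in the
number basis, so $-2\ln|\det L_\phi|\le dKr^2+O(r^4)$. The contribution
is therefore at most $2\epsilon dKr^2+O(r^3)$.

Divide (\ref{minimal}) by $r^2$ and let $r\to0$. We conclude that
\[
\delta\,\bar n\le2\epsilon dK
\]
in every mode. Hence the minimizers, which we now denote by
$\rho^{(\epsilon)}$, converge to the vacuum as $\epsilon\to0$ with
$\delta$ fixed. Every full-rank state $\rho'$ of $\cH_K$ satisfies
$V(\rho')\ge V(\rho^{(\epsilon)})\ge\Delta(\rho^{(\epsilon)})$. Letting
$\epsilon\to0$ and then $\delta\to0$ gives $\Delta(\rho')\ge\Delta(\vac)$.
This proves (\ref{main}). A displacement of the input displaces both
outputs, so coherent states attain equality. \done

\section{The Beam Splitter at Low Temperature}

The beam splitter's capacity is (\ref{cbs}) for $N\ge\kappa$ by the
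Corollary, and for $N=0$ by \cite{wq}. Between these values, Eve's
channel is not entanglement breaking and Lemma 2(b) is unavailable. We
have not been able to prove (\ref{main}) there. Lemma 2(a) alone,
however, leaves little room.

\stmt{Theorem 3}For $1/2<\eta<1$, $0<N<(1-\eta)/\eta$, and every
$\bar N$, the privacy capacity of the beam splitter (\ref{bs}) satisfies
\begin{equation}
0\le C_p-C_{\rm bs}\le[\eta\ln\eta-(1-\eta)\ln(1-\eta)]\,N<0.053 .
\label{gap}
\end{equation}

\pf The achievability argument of Theorem 1 and the bound (\ref{avg})
did not use (\ref{eb}). We will combine them with the inequality
\begin{equation}
-\Delta(\rho)\le n(2\eta-1)g(N),
\label{weak}
\end{equation}
which we now prove for all finite-energy states of $n$ modes. As
before, we may assume that $\rho$ has full rank on some $\cH_K$.

At $N=0$, split Bob's light with a further beam splitter into $E'$,
which carries a fraction $1-\eta$ of Alice's light, and a remainder $Q$.
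The states of $EQ$ and $E'Q$ coincide, and each has Bob's entropy. Weak
monotonicity \cite{lr} says that $S(EQ)+S(E'Q)\ge S(E)+S(E')$. Hence
$\Delta(\rho)\ge0$.

For $N>0$, either output $\omega$ is a finite linear combination of
operators $(b^\dagger)^IT_\nu^{\otimes n}b^J$. Here $b$ stands for the
output annihilation operators, $T_\nu$ is the thermal state with $\nu$
photons, and the coefficients are smooth in $N$. Thus $\omega$ is
continuously differentiable in the norm
$\|(1+\hat N)^{1/2}\,\cdot\,(1+\hat N)^{1/2}\|_1$. The constant in
(\ref{logbound}) is locally uniform in $N$. For the outputs $\omega$ and
$\omega'$ at two values of $N$, nonnegativity of relative entropy gives
\[
S(\omega')-S(\omega)\le-\Tr(\omega'-\omega)\ln\omega .
\]
It follows that $S(\omega)$ is locally Lipschitz in $N$, and that its
derivative is $-\Tr\,\dot\omega\ln\omega$ wherever it exists.

Raising $N$ adds classical Gaussian noise to each output, so
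$\dot\omega$ is the sum over modes of
$x\gamma^2(\cD[A^\dagger]+\cD[A])\omega$. Here $x=\kappa$ for Bob and
$x=1/\kappa$ for Eve. By (\ref{debruijn}), each mode contributes
$\int_0^1(F_E/\kappa-\kappa F_B)\,ds$ to $-d\Delta/dN$. Put $h=N+s$ and
$y=sv_B(s)\ge0$. Then $1/F_B=\kappa h+y$, and Lemma 2(a) gives
$1/F_E\ge h/\kappa+y$. Consequently
\[
\frac{F_E}\kappa-\kappa F_B
\le\frac{(1-\kappa^2)y}{(h+\kappa y)(\kappa h+y)}
\le\frac{2\eta-1}{h},
\]
where we have used $(h+\kappa y)(\kappa h+y)\ge(1+\kappa)^2hy$. Since
$\int_0^1ds/h=g'(N)$, integrating over $N$ proves (\ref{weak}).

Inserting (\ref{avg}) and (\ref{weak}) in (\ref{converse}), we find that
$C_p-C_{\rm bs}$ is at most
\[
\varepsilon(N)=(2\eta-1)g(N)-g(\eta N)+g((1-\eta)N).
\]
Write $c(\eta)=\eta\ln\eta-(1-\eta)\ln(1-\eta)$. Then
\begin{align*}
\varepsilon'(N)&=c(\eta)+(2\eta-1)\ln(1+N)\\
&\quad+(1-\eta)\ln(1+(1-\eta)N)-\eta\ln(1+\eta N).
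\end{align*}
Concavity of the logarithm shows that this is at most $c(\eta)$, so
$\varepsilon(N)\le c(\eta)N$. Finally, $c(1/2)=0$ and $c'\le2-\ln4$.
For $N<\kappa$ we therefore have
\begin{align*}
c(\eta)N&\le(2-\ln4)(\eta-\tfrac12)(1-\eta)/\eta\\
&\le(2-\ln4)(\tfrac32-\sqrt2)<0.053 ,
\end{align*}
which completes the proof. \done

For fixed $\eta$ and $\bar N>0$, the bound (\ref{gap}) identifies the
leading effect of weak thermal noise. As $N\to0$,
\[
C_p=C_{\rm noiseless}+(2\eta-1)N\ln(1/N)+O(N).
\]
A slightly warm environment thus raises the privacy capacity.

\section{Conclusion}

We have determined the privacy capacity of every degraded,
phase-insensitive Gaussian wiretap channel whose eavesdropper's channel
is entanglement breaking. No nonclassical or entangled encoding
improves on coherent states for these channels, and the capacity of
parallel modes is obtained by allocating photons among them. The
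converse rests on an upper bound for one output entropy in terms of
another. It complements the lower bounds that come from the EPnI, and it
contains the minimum output entropy theorem as a limiting case.

For the beam splitter with $0<N<(1-\eta)/\eta$, we have shown only that
coherent states come within $0.053$ nats/use of capacity. Whether they
are exactly optimal there remains open. The cloning example of
Sec.~\ref{sec:ineq} shows that a proof of (\ref{main}) in that range
would have to use more about the beam splitter than degradedness and
the no-cloning constraint.

\end{document}
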